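# Convex Optimization with Low-Precision Gradients Is Hard in Low Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of gradient queries needed to minimize a smooth strongly convex function on $\mathbb R^d$ with condition number $\kappa$, when every gradient has relative error $\alpha$. With exact gradients, cutting-plane methods use $O(d\log\kappa)$ queries. First, we show that under relative error the randomized query complexity is
$$\kappa^{\Theta\left(\log d/\log(d/\alpha)\right)}$$
throughout the range $\log^3\kappa\le d\le\kappa$ and $1/\kappa\le\alpha\le1/2$. Next, we prove that for every fixed $\alpha\in(0,1)$, more than $\sqrt\kappa$ queries are necessary already in dimension $O(\log^4\kappa)$. The exponent in this bound tends to that of gradient descent as $\alpha\to1$. Earlier lower bounds polynomial in $\kappa$ required dimension polynomial in $\kappa$. Finally, we show that the hardness disappears if the objective is quadratic or if the oracle can be applied to residuals. Hence error feedback can give an exponential saving on a single machine.

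## 1 Introduction

A gradient with relative error $\alpha$ is a vector $h$ satisfying $\|h-\nabla f(x)\|\le\alpha\|\nabla f(x)\|$ (Polyak, 1987). This is the guarantee offered by low-precision arithmetic, by contractive compressors in distributed training, and by weak learners in gradient boosting. One can think of $\log_2(1/\alpha)$ as the number of significant bits in the gradient.

Work on this model has concentrated on dimension-free methods, whose cost is polynomial in the condition number $\kappa$. For badly conditioned problems of moderate dimension, exact gradients allow something much better: a cutting-plane method learns the geometry of the objective in $O(d\log\kappa)$ queries. Its standard analysis, however, needs a precision of order $\log\kappa$ bits. Gradient descent needs only a constant number of bits.

We ask whether one method can have both advantages. To our knowledge it was open whether $\mathrm{poly}(d,\log\kappa)$ queries suffice at, say, $\alpha=0.01$. The known lower bounds cannot decide this, because they never exceed $\mathrm{poly}(d,\log\kappa)$.

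**Contributions.** We answer the question negatively and determine the trade-off between dimension, conditioning and precision.

1. **An algorithm for limited precision.** Nested cutting planes (NCP) halve the gradient norm with $(10d\log(1/\alpha))^{\lceil 8\log\kappa/\log(1/\alpha)\rceil}$ queries, provided that $\alpha\le\log^{-7}\kappa$ (Theorem 1).
2. **A matching lower bound.** Every randomized algorithm needs $\kappa^{\Omega(\log d/\log(d/\alpha))}$ queries (Theorem 2). The better of NCP and gradient descent is therefore optimal up to a constant factor in the exponent.
3. **A bound above $\sqrt\kappa$ in polylogarithmic dimension.** For fixed $\alpha$ and $\delta>0$, dimension $O(\log^4\kappa)$ forces $\kappa^{\beta(\alpha)-\delta}$ queries, where $\beta(\alpha)=\pi/(2\pi-2\arcsin\alpha)\in(1/2,1)$ (Theorem 4).
4. **Two exponential separations.** With residual queries, or on quadratic objectives, $\mathrm{poly}(d,\log\kappa)$ queries suffice for every fixed $\alpha<1$ (Corollary 5 and Proposition 6).

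### 1.1 Related work

Gradient descent converges linearly for every $\alpha<1$ (Polyak, 1987). The robustness of momentum was studied by Lessard et al. (2016). The accelerated rate was shown to survive $\alpha=O(\kappa^{-1/2})$ by Kornilov et al. (2023) and Vasin et al. (2025), and $\alpha=O(\kappa^{-1/4})$ by Vasin, Tyurin and Gasnikov (2026). Cutting-plane methods are known to tolerate absolute errors that are small compared with the target accuracy (Grötschel et al., 1988; Kerger et al., 2024).

The closest lower bound is due to Vasin and Gasnikov (2026). They use potential theory and perturbed quadratics to show that relative errors of order $1/\log\kappa$ slow down linear-span methods. Our Lemma 10 is a construction of that kind, and we claim no novelty for it. The new content of Theorem 4 is the exponentially smaller dimension. By Proposition 6, no quadratic instance can achieve this.

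We also use several standard tools. Hiding random directions from an algorithm follows Nemirovski and Yudin (1983), Woodworth and Srebro (2016) and Carmon et al. (2020). Smoothing with an $\ell_p$ norm of logarithmic order appears in Guzmán and Nemirovski (2015). NCP uses a relative criterion for proximal points in the style of Solodov and Svaiter (1999).

## 2 Preliminaries

### 2.1 Notation

We write $[S]=\{1,\dots,S\}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. Logarithms are natural unless a base is shown. Throughout, $\kappa$ exceeds a sufficiently large absolute constant.

### 2.2 Minimization with a relative-error oracle

Let $f:\mathbb R^d\to\mathbb R$ be $\mu$-strongly convex with $L$-Lipschitz gradient, where $\mu$ and $L=\kappa\mu$ are known. On a query $x$, the oracle returns some $h$ with
$$\|h-\nabla f(x)\|\le\alpha\|\nabla f(x)\|.\tag{1}$$
It returns nothing else. Exact function values must be excluded, since finite differences would recover the gradient.

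Let $Q(d,\kappa,\alpha)$ be the least number of queries with which a randomized algorithm finds a point $\hat x$ satisfying
$$\|\nabla f(\hat x)\|\le\|\nabla f(0)\|/\kappa$$
with probability at least $1/2$, for every such $f$ and every oracle obeying (1). This goal follows from $\|\hat x-x^*\|\le\kappa^{-2}\|x^*\|$, where $x^*$ is the minimizer. So our lower bounds also apply to the distance criterion.

Our upper bounds are deterministic and allow the oracle to depend on the history. Our lower bounds use an oracle that is a fixed function of the query.

**Center-of-gravity cuts.** Any halfspace whose boundary passes through the centroid of a convex body contains at most a $1-1/e$ fraction of its volume (Grünbaum, 1960). Suppose such cuts start from a ball of radius $R$ in $\mathbb R^d$ and preserve a fixed ball of radius $\rho$. Then there are at most $2.2\,d\log(R/\rho)$ of them.

## 3 Query Complexity under Relative Error

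### 3.1 Nested cutting planes

An inexact gradient gives a reliable cut only when the condition number is small compared with $1/\alpha$. NCP therefore divides the conditioning among $J$ levels of proximal problems. Set
$$K=\alpha^{-1/4},\quad J=\Big\lceil\frac{8\log\kappa}{\log(1/\alpha)}\Big\rceil,\quad s=\frac1{12(J+1)},\quad\lambda_j=\frac{sK^j}{4L},\quad\sigma_j=(3j+2)s.$$

**Algorithm 1.** Procedure $\mathrm{NCP}(j,x)$.

1. If $j=0$, query $h$ at $x$ and return $x-\lambda_0h$.
2. Let $y_0=\mathrm{NCP}(j-1,x)$. If $y_0=x$, return $x$.
3. Let $\mathcal B$ be the ball of radius $R=2K\|y_0-x\|$ around $x$.
4. Repeat:
   - Let $z$ be the centroid of $\mathcal B$, and let $y=\mathrm{NCP}\big(j-1,\ x/K+(1-1/K)z\big)$.
   - Query $h$ at $y$ and form the residual $\tilde r=h+(y-x)/\lambda_j$.
   - If $\|\tilde r\|\le(\sigma_{j-1}+2s)\|h\|$, return $y$.
   - Otherwise replace $\mathcal B$ by $\mathcal B\cap\{u:\langle\tilde r,z-u\rangle\ge0\}$.

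**Theorem 1 (Query bound for NCP).** *If $0<\alpha\le\log^{-7}\kappa$, then $\mathrm{NCP}(J,x)$ makes at most $(10d\log(1/\alpha))^J$ queries and returns $y$ with $\|\nabla f(y)\|\le\frac12\|\nabla f(x)\|$.*

The recursive call only chooses where to look. Each level measures its own residual with a fresh query to the original oracle. As a result, the errors of the levels add rather than multiply.

### 3.2 A matching lower bound

The exponential dependence on the number of levels cannot be avoided.

**Theorem 2 (Lower bound at every precision).** *If $\log^3\kappa\le d\le\kappa$ and $0<\alpha<1$, then*
$$Q(d,\kappa,\alpha)\ge\kappa^{\log d/(252\log(d/\alpha))}.$$

The hard function has blocks of variables of increasing stiffness. Each block contains a sequence of hidden directions. Whenever a query is about to expose a new direction, it switches on a fresh problem in the next, stiffer block. The gradient of that problem drowns the new direction until the problem is solved. The resulting tree of problems is exponentially large, but all problems at the same depth share one block.

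**Corollary 3.** *If $\log^3\kappa\le d\le\kappa$ and $1/\kappa\le\alpha\le1/2$, then $Q(d,\kappa,\alpha)=\kappa^{\Theta(\log d/\log(d/\alpha))}$.*

*Proof.* Only the upper bound remains. If $\alpha>\log^{-7}\kappa$, then $\log(d/\alpha)=O(\log d)$, and gradient descent uses $O(\kappa\log\kappa)$ queries. Otherwise, apply Theorem 1 $\lceil\log_2\kappa\rceil$ times. Since $\log(1/\alpha)\le\log\kappa\le d$, this costs $\kappa^{O(\log d/\log(1/\alpha))}$ queries. The better of the two algorithms gives the claim. ∎

In this range, a query count polynomial in $d$ is possible exactly when $d/\alpha\ge\kappa^{\Omega(1)}$.

### 3.3 Constant relative error

The construction behind Theorem 2 wastes a constant factor in the exponent. A second construction gives a much larger exponent when $d$ is large compared with $1/\alpha$. Define
$$\beta(\alpha)=\frac{\pi}{2\pi-2\arcsin\alpha}.$$

**Theorem 4 (Lower bound in polylogarithmic dimension).** *For every $\delta>0$ there is a constant $C$ with the following property. If $0<\alpha<1$, $\kappa\ge(2/\alpha)^C$ and $d\ge(2/\alpha)^C\log^4\kappa$, then*
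$$Q(d,\kappa,\alpha)\ge\kappa^{\beta(\alpha)-\delta}.$$

For fixed $\alpha$ and small $\delta$, the exponent exceeds $1/2$. Thus inexact gradients in dimension $O(\log^4\kappa)$ are polynomially more expensive than exact gradients in any dimension. For $\alpha=\kappa^{-o(1)}$, the theorem gives $\kappa^{1/2-o(1)}$ queries in dimension $\kappa^{o(1)}$.

In the proof, each subproblem is driven by one coordinate of its parent's residual. This keeps the variables in every block bounded in terms of the current gradient. The interference between problems that share a block can then be charged to the oracle's error.

### 3.4 Residual queries and quadratic objectives

A *residual oracle* takes $(x,u)$ and returns an approximation of $\nabla f(x)-u$ with relative error $\alpha$. Error feedback uses a compressor in this way (Karimireddy et al., 2019). Residual boosting uses a weak learner in this way (Grubb and Bagnell, 2011; Shen et al., 2021).

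**Corollary 5.** *Fix $\alpha\in(0,1)$. For all large $\kappa$ there is $d=\Theta(\log^4\kappa)$ such that $O(\log^7\kappa)$ residual queries suffice, while $Q(d,\kappa,\alpha)>\sqrt\kappa$.*

*Proof.* Starting from $u=0$, repeatedly add the answer to $u$. After $O(\log\kappa)$ calls, $u$ has relative error at most $\kappa^{-8}$. Theorem 1 then applies with $J=1$, for a total of $O(d\log^3\kappa)$ calls. The lower bound is Theorem 4. ∎

**Proposition 6.** *Fix $\alpha\in(0,1)$. If $f$ is quadratic, then $O(d^2\log(d\kappa))$ queries to the oracle (1) suffice.*

## 4 Towards a complete picture

We do not claim that the exponent $\beta(\alpha)$ is optimal, and Corollary 3 leaves a constant factor in the exponent undetermined. Dimensions below $\log^3\kappa$ are not covered by our lower bounds. The upper bounds count queries rather than running time. Finally, the lower bounds concern the guarantee (1). A particular rounding rule may reveal more than (1) promises, and it would be useful to know which practical formats are as hard as the worst case.

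## A Proof of Theorem 1

Since $J=O(\log\kappa)$ and $\kappa$ is large, the parameters satisfy
$$\alpha\le s^3/(36K^2),\qquad\sigma_J\le1/4,\qquad\lambda_J\mu\ge4.$$
We show by induction that $y=\mathrm{NCP}(j,x)$ satisfies
$$\|\nabla f(y)+(y-x)/\lambda_j\|\le\sigma_j\|\nabla f(y)\|.\tag{2}$$

Let $P_j(x)$ be the minimizer of $f+\|\cdot-x\|^2/(2\lambda_j)$. By strong convexity and $\sigma_j\le1/4$, inequality (2) implies
$$\lambda_j\|\nabla f(y)\|\le\tfrac43\|y-x\|,\qquad\|y-P_j(x)\|\le\tfrac13\|y-x\|.\tag{3}$$

**Base case.** For $j=0$, the left side of (2) is $\|\nabla f(y)-h\|\le(\alpha+s/2)\|\nabla f(x)\|\le s\|\nabla f(x)\|$. Also $\|\nabla f(y)\|\ge\frac12\|\nabla f(x)\|$. This gives (2).

**The initial ball.** Let $j\ge1$. Write $\lambda=\lambda_{j-1}$, $\sigma=\sigma_{j-1}$, $y^*=P_j(x)$, $R^*=\|x-y^*\|$ and $R'=\|x-P_{j-1}(x)\|$. If $y_0=x$, then (2) forces $\nabla f(x)=0$ and we are done.

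Otherwise, monotonicity of $\nabla f$ at the two proximal points, together with Cauchy–Schwarz, gives $(R^*-R')(KR'-R^*)\ge0$. Hence $R'\le R^*\le KR'$. With (3), this yields $R^*\le\frac23R$ and $R\le3KR^*$.

**One iteration.** Put $g=\nabla f(y)$ and $r=g+(y-x)/\lambda_j$, so that $\|\tilde r-r\|\le\alpha\|g\|$. Since $2\alpha\le s$, passing the test implies $\|r\|\le(\sigma+3s)\|g\|$, which is (2). Failing the test implies $\|r\|>(\sigma+s)\|g\|$.

Suppose the test fails. The induction hypothesis reads $\|r+(y-z)/\lambda'\|\le\sigma\|g\|$, where $1/\lambda'=1/\lambda-1/\lambda_j$. Moreover $\langle r,y-y^*\rangle\ge0$. Therefore
$$\langle r,z-y^*\rangle\ge\langle r,z-y\rangle\ge\lambda\|r\|(\|r\|-\sigma\|g\|)\ge\lambda s\|r\|^2.$$
We also have
$$R^*\le\|x-y\|+\|y-y^*\|\le\lambda_j(2\|r\|+\|g\|)\le3K\lambda\|r\|/s.$$
Using $\|z-y^*\|\le6KR^*$ and $\|\tilde r-r\|\le\alpha\|r\|/s$, we obtain
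$$\langle\tilde r,z-y^*\rangle\ge\Big(\frac{s^2}{3K}-\frac{6K\alpha}s\Big)R^*\|r\|\ge\frac{s^2R^*}{12K}\|\tilde r\|.$$

So every cut preserves the ball of radius $\rho=s^2R^*/(12K)$ around $y^*$. Since $R/\rho\le36K^2/s^2\le1/\alpha$, the test passes after at most $2.2\,d\log(1/\alpha)$ cuts. This proves (2), and each level multiplies the query count by at most $10d\log(1/\alpha)$.

**Conclusion.** At level $J$, (3) gives
$$\lambda_J\|\nabla f(y)\|\le2\|x-P_J(x)\|\le2\|x-x^*\|\le2\|\nabla f(x)\|/\mu.$$
Since $\lambda_J\mu\ge4$, the theorem follows. ∎

## B A tree of hidden vectors

Both lower bounds use the following setup. Fix integers $S\ge3$, $n\ge S+1$, $m\ge0$ and a number $\gamma\in(0,1)$.

A *node* is a string $c\in[S]^j$ of length $|c|=j\le m$. Its children are the strings $cs$ with $s\in[S]$. Each node has unit vectors $v_{c,1},\dots,v_{c,n}\in\mathbb R^k$. Here
$$N=\text{total number of vectors},\qquad p=\log_2N,\qquad k=\lceil8p/\gamma^2\rceil.$$
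The family of vectors is *incoherent* if any two of them have inner product at most $\gamma$ in absolute value.

Arrange the vectors into *items* by the recursion
$$\mathrm{List}(c)=v_{c,1},\ \mathrm{List}(c1),\ v_{c,2},\ \mathrm{List}(c2),\ \dots,\ v_{c,S},\ \mathrm{List}(cS),\ \{v_{c,S+1},\dots,v_{c,n}\}.$$
The last set is a single item, and the inner lists are empty when $|c|=m$. The root's list has $I\ge S^{m+1}$ items.

Fix $i\in[I]$. Call a vector *old* if it lies in an item before the $i$-th. Call a node *finished*, *current* or *future* according as its list precedes, contains or follows item $i$. The ordering has two properties.

- **(T1)** The current nodes form a path from the root. We call its last node the *owner*. The old vectors of a current node $c$ are $v_{c,1},\dots,v_{c,s}$ for some $s=s(c)\in\{0,\dots,S\}$. If $c$ is the owner, then item $i$ contains $v_{c,s+1}$. Otherwise $s\ge1$ and $cs$ is current.
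- **(T2)** If $cs$ is a future node, then none of $v_{c,s},\dots,v_{c,n}$ is old.

A point $w=(w_0,\dots,w_m)\in(\mathbb R^k)^{m+1}$ is *$i$-blind* if every vector $v_{c,r}$ that is not old satisfies
$$|\langle v_{c,r},w_{|c|}\rangle|\le\gamma\|w_{|c|}\|.\tag{4}$$

**Lemma 7.** *Suppose each incoherent family defines a function $f$ of condition number at most $\kappa$. Let $h_1,\dots,h_I$ be maps, defined for all families, such that $h_i$ depends only on the first $i$ items. Suppose that for every incoherent family and every $i$-blind $w$,*
$$\|h_i(w)-\nabla f(w)\|\le\alpha\|\nabla f(w)\|\quad\text{and}\quad\|\nabla f(w)\|>\|\nabla f(0)\|/\kappa.$$
*Then $Q(d,\kappa,\alpha)\ge S^{m+1}$ for all $d\ge(m+1)k$.*

*Proof.* The oracle answers $h_i(w)$ for the least $i$ such that $w$ is $i$-blind. If there is no such $i$, it answers $\nabla f(w)$. This is a fixed function of $w$ that satisfies (1).

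Draw the vectors independently and uniformly from $\{\pm k^{-1/2}\}^k$. Take an algorithm with fewer than $S^{m+1}$ queries, and count its output as one more query. Consider a simulated run in which query $t$ is answered by $h_i$, for the least $i\le t$ such that (4) holds on items $i,\dots,t-1$. In this run, query $t$ is independent of items $t,\dots,I$.

By Hoeffding's inequality and a union bound, with probability at least $1-4N^2e^{-k\gamma^2/2}\ge3/4$, the family is incoherent and query $t$ is $t$-blind for every $t$. On this event the simulated and real runs agree, and the output fails. Hence some fixed incoherent family makes the algorithm fail with probability at least $3/4$.

For larger $d$, add $\frac\mu2\|\cdot\|^2$ on the extra coordinates and report its gradient exactly. ∎

In both constructions we define a function $F(x_0,\dots,x_m)$ and a number $M\ge1$, and set
$$f(w)=F(x),\qquad x_j=M^jw_j.$$
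The $j$-th block of $g=\nabla f(w)$ is then $M^j\nabla_jF(x)$. Condition (4) is unchanged when a block is rescaled.

## C Proof of Theorem 2

Let $S\ge6$, $n=S+1$, $\tau=1/(10n^2)$ and $\gamma=\tau/100$.

### C.1 One node

For $a\in\mathbb R^{n+1}$, define
$$\operatorname{smax}(a)=\max_{\lambda\in\text{simplex}}\ \langle\lambda,a\rangle+\frac\tau{20}(1-\|\lambda\|^2).$$
This function is convex and nondecreasing, has a $(10/\tau)$-Lipschitz gradient, and lies between $\max a$ and $\max a+\tau/20$. By the optimality conditions, an argument more than $\tau/10$ below the maximum has weight zero. Such an argument can be deleted without changing the function nearby.

For a node $c$ and $u\in\mathbb R^k$, put $a_r(u)=\frac12-r\tau-\langle v_{c,r},u\rangle$ and
$$\psi_c(u)=\operatorname{smax}\big(\tfrac14\|u\|^2,a_1(u),\dots,a_n(u)\big)-\tfrac14\|u\|^2,\qquad\phi_c(u)=\tfrac12\|u\|^2+\psi_c(u).$$
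Then $\psi_c=0$ for $\|u\|\ge5$, and $\phi_c$ is $\frac12$-strongly convex.

Fix a smooth $\theta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For $s\in[S]$, define the switch
$$\chi_{c,s}(u)=\theta(7-\|u\|)\,\Big(1-\theta\big(8\langle v_{c,s+1},u\rangle/\tau\big)\Big)\prod_{r\le s}\theta\big(4\langle v_{c,r},u\rangle/\tau\big).$$
At each $u$, at most one switch of $c$ is positive.

**Lemma 8.** *Let $0\le s\le S$, and suppose $|\langle v_{c,r},u\rangle|\le\gamma\|u\|$ for all $r>s$.*

1. *Near $u$, the switches are unchanged if the vectors $v_{c,r}$ with $r>s$ are replaced by zero, and $\chi_{c,r}=0$ for $r>s$.*
2. *Near $u$, the function $\psi_c$ is unchanged if the vectors with $r>s+1$ are replaced by zero. If $s\ge1$ and $\chi_{c,s}(u)<1$, then $v_{c,s+1}$ may be replaced as well.*
3. *For an incoherent family, $\|\nabla\phi_c(u)\|\ge1/n$.*

*Proof.* For parts 1 and 2 we may assume $\|u\|\le6$, since otherwise all these functions vanish near $u$. Then $|\langle v_{c,r},u\rangle|\le0.06\tau<\tau/8$ for $r>s$, which gives part 1.

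For $r\ge s+2$ we have $a_r\le a_{s+1}-0.88\tau$, so $a_r$ can be deleted. If $\chi_{c,s}(u)<1$, then either $\|u\|>5$, or $\langle v_{c,r},u\rangle<\tau/2$ for some $r\le s$. In the second case $a_r>a_{s+1}+0.44\tau$, so $a_{s+1}$ can be deleted too. The same deletions are valid after the replacement by zero. This proves part 2.

For part 3, we have $\phi_c(u)\ge\frac14\|u\|^2+a_n(u)\ge\frac12-n\tau-\gamma^2$. At $\bar u=\frac2n\sum_rv_{c,r}$, incoherence gives $\|\bar u\|^2\le4/n+4\gamma$ and $\langle v_{c,r},\bar u\rangle\ge2/n-2\gamma$. Hence $\phi_c(\bar u)\le\frac12-\frac1n+\tau$. Strong convexity now gives $\|\nabla\phi_c(u)\|^2\ge\phi_c(u)-\min\phi_c\ge1/(2n)$. ∎

### C.2 The function

The functions $\psi_c$ and $\chi_{c,s}$ are supported in the ball of radius $6$, and their derivatives up to order two are $O(n^6)$. So there is $D=O(n^6)$, with $D\ge n$, such that on $t>0$:

- the map $(t,u)\mapsto t\chi_{c,s}(u/t)$ has gradient norm at most $D$ and Hessian norm at most $D/t$;
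- the map $(t,u)\mapsto t^2\psi_c(u/t)$ has gradient norm at most $Dt$ and, almost everywhere, Hessian norm at most $D$.

Set $\sigma=1/(44(m+1)D^2)$ and $M=4(m+1)nD/(\sigma\alpha)$. Define
$$t_\emptyset=1,\qquad t_{cs}=\sigma t_c\,\chi_{c,s}(x_{|c|}/t_c),\qquad P_c=t_c^2\,\psi_c(x_{|c|}/t_c),\qquad F=\tfrac12\|x\|^2+\sum_cP_c,$$
with $t_{cs}=P_c=0$ where $t_c=0$. Call $c$ *active* at $x$ if $t_c(x)>0$. At most one node of each length is active.

**Regularity.** Where $cs$ is active, the chain rule and induction give
$$\|\nabla t_{cs}\|\le\sigma D(1+\|\nabla t_c\|)\le2\sigma D,\qquad t_{cs}\|\nabla^2t_{cs}\|\le\sigma D(4+t_c\|\nabla^2t_c\|)\le5\sigma D.$$
It follows that $\|\nabla P_c\|\le2Dt_c$. It also follows that $\nabla^2P_c$ is within $11\sigma D^2$, in operator norm, of the matrix whose only nonzero block is $\nabla^2\psi_c$ in diagonal position $|c|$.

Each $t_c$ is Lipschitz, with $P_c=O(t_c^2)$ and $\nabla P_c=O(t_c)$. So $P_c$ has a Lipschitz gradient on the whole space. Summing over the active nodes, $\frac14I\preceq\nabla^2F\preceq2DI$ almost everywhere. The condition number of $f$ is therefore at most $8DM^{2m}$.

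**Current active nodes have large gradients.** Let $w$ be $i$-blind, and let $c$ be current and active, with $|c|=j$. The vector $\nabla_jF$ equals $t_c\nabla\phi_c(x_j/t_c)$ plus terms from the descendants of $c$. Those terms have total norm at most $2Dt_c\sum_{\ell\ge1}\sigma^\ell\le t_c/(2n)$. By Lemma 8(3),
$$\|g\|\ge M^jt_c/(2n).\tag{5}$$
At the root this gives $\|g\|\ge1/(2n)$. On the other hand, $\|\nabla f(0)\|=\|v_{\emptyset,1}\|=1$.

### C.3 The oracle

To compute $h_i(w)$, replace all vectors outside the first $i$ items by zero. Then evaluate $\nabla f(w)$, omitting the term $P_c$ for every active current node $c$, other than the owner, that satisfies $\chi_{c,s(c)}(x_{|c|}/t_c)=1$.

Let $w$ be $i$-blind. By (T2) and Lemma 8(1), applied down the tree, no future node is active. Moreover, the replacement changes neither the set of active nodes nor their amplitudes $t_c$ near $x$. By (T1) and Lemma 8(2), it changes none of the retained terms. So the omitted terms are the only error.

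If $P_c$ is omitted and $|c|=j$, its contribution to $g$ has norm at most $2DM^jt_c$. The child $cs(c)$ is current and has amplitude $\sigma t_c$, so (5) gives $\|g\|\ge M^{j+1}\sigma t_c/(2n)$. At most $m$ terms are omitted. Hence
$$\|h_i(w)-g\|\le\frac{4mnD}{\sigma M}\|g\|\le\alpha\|g\|.$$

**Parameters.** Take $S=\lfloor d^{1/20}\rfloor$ and $m=\lfloor\log\kappa/(12\log(d/\alpha))\rfloor$. Then $m+1\le d^{1/3}$, $8D\le\sqrt d$ and $M\le(d/\alpha)^3$. Consequently $8DM^{2m}\le\kappa$. Also $2n<\kappa$ and $(m+1)k=O((m+1)^2n^4\log n)\le d$. Lemma 7 gives $Q\ge S^{m+1}\ge d^{(m+1)/21}$, which proves the theorem. ∎

## D Proof of Theorem 4

### D.1 Two lemmas

The first lemma gives a convex substitute for $\frac12\|z\|^2$ that stays smooth when many almost orthogonal vectors share one space. For $\nu\ge1$ and vectors $z$ with at most $N$ entries, define
$$\Phi_\nu(z)=\min_{z'+z''=z}\ \tfrac12\|z'\|^2+\tfrac{\nu^2}2\|z''\|_p^2,\qquad[z]_\nu=\sqrt{2\Phi_\nu(z)}.$$
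The quantity $[\cdot]_\nu$ is a norm.

**Lemma 9.** *Let $q=\nabla\Phi_\nu(z)$.*

1. *$[z]_\nu\le\min\{\|z\|,\,2\nu\|z\|_\infty\}$.*
2. *$\langle q,z\rangle=[z]_\nu^2$ and $|\langle q,\tilde z\rangle|\le[z]_\nu[\tilde z]_\nu$. If $z_r=0$, then $q_r=0$.*
3. *$\|q\|\le[z]_\nu$, $\ \|q\|_1\le2\nu[z]_\nu$, and $\|q-z\|_\infty\le[z]_\nu/\nu$.*
4. *$\|q-\nabla\Phi_\nu(\tilde z)\|_1\le4p\nu^2\|z-\tilde z\|_\infty$.*

*Proof.* Since $N^{1/p}=2$, we have $\|\cdot\|_p\le2\|\cdot\|_\infty$ and $\|\cdot\|_1\le2\|\cdot\|_{p'}$, where $p'$ is the conjugate exponent. This gives part 1. Part 2 holds because $\Phi_\nu$ is half a squared norm and is even in each coordinate.

The optimal decomposition satisfies $q=z'=\nabla(\frac{\nu^2}2\|\cdot\|_p^2)(z'')$. Hence $\|q\|_{p'}=\nu^2\|z''\|_p$ and $\|q\|^2+\nu^2\|z''\|_p^2=[z]_\nu^2$, which gives part 3.

For $p\ge2$, the function $\frac12\|\cdot\|_p^2$ is $(p-1)$-smooth with respect to $\|\cdot\|_p$ (Ball et al., 1994). Adding an increment to $z''$ shows that $\Phi_\nu$ is $(p-1)\nu^2$-smooth in the same norm. This gives part 4. ∎

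The second lemma gives the problem placed at each node. Let $Y_s\subseteq\mathbb R^n$ be the span of the first $s$ coordinates.

**Lemma 10.** *Let $0<a<1$ and $K\ge100$, and suppose $K':=K\sqrt{1-a^2}/5\ge4$. Put $S=\lfloor (K')^{\beta(a)}/2\rfloor$. There exist $n$ with $S<n\le K^2$, matrices $H,U\in\mathbb R^{n\times n}$ and a unit vector $b$ such that:*

1. *$H$ is symmetric, $I\preceq H\preceq KI$, and $\|U-I\|\le a$;*
2. *$Ub\in Y_1$, and $UHY_s\subseteq Y_{s+1}$ for $s\le S$;*
3. *$\|Hy+\xi b\|\ge|\xi|/2$ for all $y\in Y_S$ and $\xi\in\mathbb R$.*

*Proof.* Write $\beta=\beta(a)$ and $\zeta(z)=1-K'(1-z)^{1/\beta}/z$. At $z=e^{\mathrm i\omega}$ with $0<\omega<2\pi$, the number $-(1-z)^{1/\beta}/z$ has modulus at most $4$ and argument $(\frac1{2\beta}-1)(\omega-\pi)$. So on the unit circle,
$$|\arg\zeta|\le\arcsin a,\qquad1\le|\zeta|\le5K'.$$
The function $\zeta$ has a zero $\rho\in(0,1)$ with $1-\rho\le(K')^{-\beta}$. In particular, $\rho^S\ge1/2$.

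Let $G$ be a real polynomial of degree at most $S$ with $G(0)=1$. Then $z^SG(\zeta(z))$ is analytic in the disc, continuous up to the boundary, and equal to $\rho^S$ at $\rho$. So the mean of $|G(\zeta)|^2$ under the Poisson measure at $\rho$ is at least $1/4$.

This mean depends only on the means of $\operatorname{Re}(\zeta^r\bar\zeta^{r'})$ for $0\le r,r'\le S$. By Carathéodory's theorem, we may replace the measure by one supported on at most $(S+1)^2+1$ values $\zeta_\ell$, with weights $\omega_\ell$. Put $\vartheta_\ell=\arg\zeta_\ell$ and
$$H=\operatorname{diag}\big(|\zeta_\ell|/\cos\vartheta_\ell\big),\qquad U=\operatorname{diag}\big(e^{\mathrm i\vartheta_\ell}\cos\vartheta_\ell\big),\qquad b=(\sqrt{\omega_\ell})_\ell.$$
View the complex space as a real space of dimension $n\le K^2$. Part 1 holds, and $UH=\operatorname{diag}(\zeta_\ell)$.

Temporarily define $Y_s=\operatorname{span}_{\mathbb R}\{(UH)^rUb:0\le r<s\}$, so that part 2 holds. For $y\in Y_S$ we have $Hy+b=G(UH)b$ with $G$ as above, which gives part 3.

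These spaces increase strictly up to $Y_{S+1}$. Otherwise some $Y_s$ with $s\le S$ would be invariant under the invertible map $UH$. It would then contain $-H^{-1}b$, contradicting part 3. Finally, choose an orthonormal basis adapted to these spaces. ∎

### D.2 The function

We may assume $\delta<1/10$. It suffices to prove the theorem with $8\delta$ in place of $\delta$ in the exponent. Set
$$a=(1-\delta^2)\alpha,\qquad\Lambda=\frac{100}{\alpha-a},\qquad K=\Lambda^{1/\delta},\qquad\eta=\frac1{\Lambda\sqrt K},\qquad M=\Lambda^2\sqrt K.$$
Note that $\eta M=\Lambda$ and $\eta K/M=\Lambda^{-3}$. Take $S,n,H,U,b$ from Lemma 10, and set
$$\nu=K^9,\qquad\gamma=K^{-28}/p,\qquad\varepsilon=K^{-6}.$$
We use $\sqrt n\le K$ and $100\le\Lambda\le K$ throughout.

Let $W=(H-I)^{1/2}$ and $A=PUH$, where $Py=(y_2,\dots,y_{S+1})$. Then $\|A\|\le2K$ and $PUb=0$.

Fix an incoherent family. Let $V_c$ be the matrix with columns $v_{c,r}$, and let $V_j$ concatenate the $V_c$ with $|c|=j$. Put $y_j=V_j^\top x_j=(y_c)_{|c|=j}$. Small matrices act on such vectors node by node. In particular, $Ay_j$ has one entry for each node of length $j+1$. Define
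$$t_0=1,\qquad t_j=\eta Ay_{j-1},\qquad z_j=b^\top y_j-t_j,$$
$$F(x)=\sum_{j=0}^m\Big(\tfrac12\|x_j\|^2+\Phi_\nu(Wy_j)+\Phi_K(z_j)\Big).$$
This function is $1$-strongly convex. Write
$$\xi_j=\nabla\Phi_K(z_j),\qquad u_j=W\nabla\Phi_\nu(Wy_j)+b\,\xi_j,\qquad R_j=x_j+V_ju_j.$$
With $\xi_{m+1}=0$, the gradient is
$$\nabla_jF=R_j-\eta V_jA^\top\xi_{j+1}.\tag{6}$$
A subscript $c$ selects the entries belonging to node $c$. Define the residual of a node and the size of a level by
$$r_c=Hy_c+\xi_cb,\qquad E_j=\big(\|x_j\|^2+[z_j]_K^2\big)^{1/2},\qquad E_{-1}=0.$$

**Incoherence.** For every $u$ we have $\|V_ju\|^2\le\|u\|^2+\gamma\|u\|_1^2$. In particular, $\|V_c\|^2\le1+K^2\gamma$.

Let $B$ be a matrix with $n$ columns acting node by node, and let $\nu'\in\{K,\nu\}$. Since $4\gamma K^2\nu^2\le3$, Lemma 9(3) gives the first inequality below. The second follows from the first and Lemma 9(2).
$$\|V_jB^\top\nabla\Phi_{\nu'}(z)\|\le2\|B\|\,[z]_{\nu'},\qquad[BV_j^\top x]_{\nu'}\le2\|B\|\,\|x\|.\tag{7}$$

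**Perturbations.** Suppose each $y_j$ changes by at most $\Delta_j$ in $\ell_\infty$, and put $\Delta_{-1}=0$. Then, in $\ell_\infty$, $Wy_j$ changes by at most $K^{3/2}\Delta_j$ and $z_j$ changes by at most $K^2(\Delta_j+\Delta_{j-1})$. By Lemma 9(4),
$$\|\Delta\xi_j\|_1\le4pK^4(\Delta_j+\Delta_{j-1}),\qquad\|\Delta u_j\|_1\le8pK^{21}(\Delta_j+\Delta_{j-1}).\tag{8}$$
Taking $\Delta_j=\|\Delta x_j\|$ in (8) and using (6) shows that $F$ is $pK^{22}$-smooth. So $f$ has condition number at most $pK^{22}M^{2m}$.

### D.3 Estimates at a blind point

Fix an $i$-blind point. Let $\hat y_j$ be $y_j$ with the entries of all non-old vectors set to zero. Then $\|\hat y_j-y_j\|_\infty\le\gamma E_j$.

**Lemma 11.** *Every node $c$ of length $j$ satisfies*
$$\|u_c+y_c-r_c\|\le\varepsilon E_j,\qquad\|V_c^\top R_j-r_c\|\le\varepsilon E_j.$$
*If $c$ is current, then also $|t_c|\le6\|R_j\|+2E_j/K$.*

*Proof.* By (7), $[Wy_j]_\nu\le2\sqrt KE_j$. Lemma 9(3) then gives
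$$\|u_c+y_c-r_c\|=\big\|W\big(\nabla\Phi_\nu(Wy_j)-Wy_j\big)_c\big\|\le2K^{-7}E_j,\qquad\|u_j\|_1\le6K^{11}E_j.$$
Incoherence gives $\|V_c^\top R_j-y_c-u_c\|\le K\gamma\|u_j\|_1\le6K^{-16}E_j$. The first two claims follow.

If $c$ is current, then $\hat y_c\in Y_S$. Put $\varrho=\|H\hat y_c+\xi_cb\|$, so that
$$\varrho\le\|V_c\|\|R_j\|+(\varepsilon+K^2\gamma)E_j.$$
Lemma 10(3) gives $|\xi_c|\le2\varrho$, and hence $\|\hat y_c\|\le\|H\hat y_c\|\le3\varrho$. Now $t_c=\langle b,y_c\rangle-z_c$ and $|z_c-\xi_c|\le E_j/K$. Therefore $|t_c|\le5\varrho+K\gamma E_j+E_j/K$, which implies the last claim. ∎

Define the weighted norms
$$\mathcal R=\Big(\sum_jM^{2j}\|R_j\|^2\Big)^{1/2},\qquad\mathcal E=\Big(\sum_jM^{2j}E_j^2\Big)^{1/2}.$$

**Lemma 12.** *We have $\mathcal R\ge1/7$, $\ \mathcal E\le10\Lambda\mathcal R$, and $\|g-(M^jR_j)_j\|\le\mathcal R/\Lambda$.*

*Proof.* By Lemma 9(2),
$$\langle R_j,x_j\rangle=\|x_j\|^2+[Wy_j]_\nu^2+\langle\xi_j,z_j+t_j\rangle\ge E_j^2-E_j[t_j]_K.$$
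Hence $E_j\le\|R_j\|+[t_j]_K$.

The root is current and $t_0=1$. So Lemma 11 gives $1\le6\|R_0\|+2(\|R_0\|+1)/K$. It follows that $\|R_0\|\ge1/7$ and $E_0\le8\|R_0\|$.

Since $PUb=0$, we have $Ay_c=PUr_c$ for every node. Lemma 11, (7) and Lemma 9(1) then give $[Ay_j]_K\le4\|R_j\|+4K\varepsilon E_j$. Thus, for $j\ge1$,
$$M^jE_j\le M^j\|R_j\|+4\Lambda M^{j-1}\big(\|R_{j-1}\|+K\varepsilon E_{j-1}\big).$$
Taking $\ell_2$ norms over $j$ gives $\mathcal E\le(8+4\Lambda)\mathcal R+\frac12\mathcal E$. This proves the second claim.

By (6) and (7), $\|\nabla_jF-R_j\|\le4\eta KE_{j+1}$ for $j<m$. The weighted norm of these differences is at most $4\eta K\mathcal E/M\le40\mathcal R/\Lambda^2\le\mathcal R/\Lambda$. ∎

In particular, $\|g\|\ge0.99/7$. At the origin, only $\xi_0\in[-1,0]$ contributes to the gradient, so $\|\nabla f(0)\|\le\|V_\emptyset\|\le1.01$. Hence every blind point satisfies $\|g\|>\|\nabla f(0)\|/10$.

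### D.4 The oracle

Compute $\hat\xi$, $\hat u$ and $\hat r$ from $\hat y$ by the formulas that give $\xi$, $u$ and $r$ from $y$. By (8), for $|c|=j$,
$$\|\hat u_j-u_j\|_1\le\varepsilon(E_j+E_{j-1}),\qquad\|\hat r_c-r_c\|\le\varepsilon(E_j+E_{j-1}).\tag{9}$$

If $cs$ is a future node, then $\hat y_{cs}=0$, and $\hat y_c\in Y_{s-1}$ by (T2). Lemma 10(2) gives $(A\hat y_c)_s=0$. By Lemma 9(2), it follows that $\hat u_{cs}=0$.

If $c$ is current and $s=s(c)$, then $U\hat r_c\in Y_{s+1}$. Let $\Pi_c$ be the projection onto $Y_{s+1}$ if $c$ is the owner, and onto $Y_s$ otherwise. Define $h_i(w)=(M^j\hat R_j)_j$, where
$$\hat R_j=x_j+\sum_{\substack{|c|=j\\ c\text{ finished}}}V_c\hat u_c+\sum_{\substack{|c|=j\\ c\text{ current}}}V_c\big(\Pi_cU\hat r_c-\hat y_c\big).$$
The last sum has at most one term. By (T1), the formula uses only the first $i$ items.

We now bound $R_j-\hat R_j$. By (9), the nodes that are not current contribute at most $\varepsilon(E_j+E_{j-1})$ in total. A current node $c$ contributes $V_c$ applied to
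$$(u_c+y_c-r_c)+(\hat y_c-y_c)+(I-U)r_c+U(r_c-\hat r_c)+(I-\Pi_c)U\hat r_c.$$
The last term vanishes for the owner. For any other current node, its norm is
$$|(A\hat y_c)_s|\le|t_{cs}|/\eta+\varepsilon E_j.$$
The child $cs$ is current, so Lemma 11 bounds $|t_{cs}|$. We bound the other terms using Lemma 11, (9) and $\|I-U\|\le a$. With $R_{m+1}=0$ and $E_{m+1}=0$, the result is
$$\|R_j-\hat R_j\|\le(a+K^2\gamma)\|R_j\|+\frac2\eta\Big(6\|R_{j+1}\|+\frac{2E_{j+1}}K\Big)+13\varepsilon(E_j+E_{j-1}).$$
Multiply by $M^j$, take $\ell_2$ norms over $j$, and apply Lemma 12:
$$\|h_i(w)-g\|\le\Big(a+K^2\gamma+\frac{12}\Lambda+\frac{40}K+260\,\varepsilon M\Lambda+\frac1\Lambda\Big)\mathcal R\le\Big(a+\frac{60}\Lambda\Big)\mathcal R.$$
Since $\|g\|\ge(1-1/\Lambda)\mathcal R$, the error is at most $(a+100/\Lambda)\|g\|=\alpha\|g\|$.

**Parameters.** We have $M^2=K^{1+4\delta}$. Since $\sqrt{1-a^2}\ge\delta$, we also have $S\ge\delta K^{\beta(a)}/20\ge K^{\beta(a)-\delta}$. Let $m$ be the largest integer with $M^{2m}\le\kappa^{1-\delta}$.

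Choose $C$ large in terms of $\delta$. Then $N\le2K^{m+2}$ gives $p=O(\log\kappa)$, and the hypothesis $\kappa\ge(2/\alpha)^C$ gives $pK^{22}\le\kappa^\delta$. So the condition number of $f$ is at most $\kappa$. The dimension used is
$$(m+1)k=O(K^{56}\log^4\kappa)\le(2/\alpha)^C\log^4\kappa.$$
Lemma 7 now gives
$$Q\ge S^{m+1}\ge\kappa^{(1-\delta)(\beta(a)-\delta)/(1+4\delta)}\ge\kappa^{\beta(a)-6\delta}.$$
Finally, $\arcsin\alpha-\arcsin a\le\arccos(1-\delta^2)\le2\delta$, so $\beta(a)\ge\beta(\alpha)-2\delta$. ∎

## E Proof of Proposition 6

Write $\nabla f(x)=Ax-b$ and normalize $\mu=1$. Query the origin, and stop if the answer is zero. Otherwise rescale $x$ and $f$, keeping $A$ fixed, so that the answer has norm one. Then $1/2\le\|b\|\le1/(1-\alpha)$.

We cut in the space of parameters, which has dimension $O(d^2)$. Start from the convex body of pairs $(A',b')$ with $A'$ symmetric, $\frac12I\preceq A'\preceq2\kappa I$ and $\|b'\|\le2/(1-\alpha)$. Given the centroid $(\hat A,\hat b)$, query $h$ at $x=\hat A^{-1}\hat b$. This point has norm at most $4/(1-\alpha)$.

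If $\|h\|\le(1-\alpha)/(2\kappa)$, then $\|\nabla f(x)\|\le\|b\|/\kappa$, and we return $x$. Otherwise keep the halfspace $\langle h,A'x-b'\rangle\ge0$, whose boundary contains the centroid. By (1),
$$\Big\langle\frac h{\|h\|},\,Ax-b\Big\rangle\ge\frac{1-\alpha}2\|Ax-b\|\ge\frac{(1-\alpha)^2}{8\kappa}.$$
So every cut preserves a ball of radius $\Omega(1/\kappa)$ around $(A,b)$, while the initial body has diameter $O(\kappa\sqrt d)$. The implied constants depend only on $\alpha$. Hence there are $O(d^2\log(d\kappa))$ cuts. ∎
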